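\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\CMI}{\operatorname{CMI}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\List}{\operatorname{List}}
\newcommand{\zz}{\tilde z}
\newcommand{\one}{\mathbf{1}}

\title{The Information Complexity of Agnostic Learning\\ Over Binary and Larger Alphabets}
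\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must a learner reveal about its training sample? For a class of VC
dimension $d$, the Sauer Lemma shows that $O(d\log n)$ bits of conditional mutual
information (CMI) suffice on $n$ examples. Steinke and Zakynthinou (COLT~2020)
conjectured that $O(d)$ bits suffice for a proper agnostic learner whose empirical
error is within $O(\sqrt{d/n})$ of the optimum.

We prove this conjecture. The learner forms its candidates from a polynomially
sparse subsample and selects one of them by a chained exponential mechanism. A
hypercontractive inequality for the erasure channel then divides the Sauer bound
by $\log(n/d)$.

We also treat the multiclass setting. Over $k$ labels, CMI linear in the Natarajan
dimension, with no dependence on $k$, suffices once the sample is large. Over
infinite alphabets the analogue of the conjecture is false, and we find the tight
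bound: learning classes of Daniely--Shalev-Shwartz (DS) dimension $d$ to error
$\varepsilon$ costs $\Theta(d\log(1/\varepsilon))$ bits in the worst case. The lower
bound holds for one fixed class, for every sample size, and already in the
realizable case.
\end{abstract}

\section{Introduction}

Sauer-type inequalities bound the number of ways in which a class can label $n$
points. A learner that chooses among these labelings can therefore be described,
relative to the points, by about $d\log n$ bits, where $d$ is the relevant
dimension. Hanneke, Meng, Moran, and Shaeiri~\cite{HMMS26} recently found the exact
form of this count for the DS dimension, and Pabbaraju~\cite{Pab26} used their
method to determine the realizable sample complexity of multiclass learning.

The count is tight, so the factor $\log n$ cannot be removed by counting more
carefully. Yet the optimal learning rates do not contain it. This paper asks whether
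it is present in the amount of information that a good learner reveals about its
sample. We show that it can be avoided over finite alphabets, and that a logarithm
is unavoidable over infinite ones.

\paragraph{Binary Alphabets.}
We use the measure of information introduced by Steinke and
Zakynthinou~\cite{SZ20}. Fix $n$ pairs of examples, form a sample by taking a random
member of each pair, and run the learner. The \emph{conditional mutual information}
(CMI) of the learner is the information that its output carries about the $n$ random
choices, for the worst pairs. Small CMI implies generalization, and the notion gives
a common explanation of the guarantees that come from sample compression, from
differential privacy, and from VC theory.

For VC classes this explanation is lossy. The Sauer Lemma gives an empirical risk
minimizer with CMI $O(d\log n)$~\cite{SZ20}, and hence excess error
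$O(\sqrt{d\log n/n})$ in place of the optimal $O(\sqrt{d/n})$. Steinke and
Zakynthinou~\cite{SZ20open} conjectured that some proper learner has CMI $O(d)$ and
excess empirical error $O(\sqrt{d/n})$. They also conjectured a realizable version,
with empirical error $O(d/n)$.

Haghifam, Dziugaite, Moran, and Roy~\cite{HDMR21} refuted the realizable version for
proper learners, and bounded the CMI of learners that come from stable compression
schemes. Hanneke and Wang~\cite{HW26} obtained the bound $O(d)$ in the realizable
case for the \emph{evaluated} CMI. That smaller quantity counts only the information
in the losses on the $2n$ fixed examples. To our knowledge the agnostic conjecture
has remained open. We prove it in Theorem~\ref{thm:main}.

\subsection*{Beyond Binary Alphabets}

When the number of labels is finite, learnability is governed by the Natarajan
dimension~\cite{Nat89}. In general it is governed by the DS
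dimension~\cite{DS14,BCDMY22}. In view of~\cite{HMMS26,Pab26}, one might expect the
DS dimension to take the place of the VC dimension in the conjecture. It does not.
We construct a class of DS dimension $d$ for which every learner with error
$\varepsilon$ has CMI at least $d\log(1/(8\varepsilon))$, however many examples it
receives (Theorem~\ref{thm:lower}). We match this up to a constant factor for every
class of DS dimension $d$, in the agnostic setting (Theorem~\ref{thm:upper}). In
contrast, over a finite alphabet the CMI need not grow as $\varepsilon\to0$
(Theorem~\ref{thm:finite}).

Two examples show the obstacle and the way around it.

\medskip
\noindent\textbf{Example 1.}
Split $\{1,\dots,n\}$ into blocks of size $b\approx\frac12\log_2n$, and consider the
indicators of the blocks. This class has VC dimension one. Pair each point with a
dummy point outside all blocks, and label everything $0$. With high probability the
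sample misses some block entirely. An exact empirical risk minimizer then outputs
such a block, and so reveals $b$ of the choices. Thus the selection among candidates
has to be soft.

\medskip
\noindent\textbf{Example 2.}
Suppose that the $2n$ examples are distinct, and that the learner outputs a random
set of $d$ of its sample points. The output has entropy about $d\log(n/d)$, but it
reveals only $d$ of the choices. The rest of the entropy is spent on saying
\emph{which} choices are revealed.

\medskip
We will show that the saving in Example~2 occurs for \emph{every} function of a
polynomially sparse random subsample.

Two neighboring problems are not settled here: the realizable conjecture for
improper learners, and the linear sample compression conjecture. We return to both
in Section~\ref{sec:discussion}.

\section{The Bound}

Let $\cH\subseteq\cY^{\cX}$ be a nonempty class. The loss of a predictor $h$ on an
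example $z=(x,y)$ is $f_h(z)=\one\{h(x)\ne y\}$. Its average on a sample $S$ is
$\cL_S(h)$, and its expectation under a distribution $\cD$ is $\cL_\cD(h)$. Learners
may be randomized, and a learner is \emph{proper} if its output lies in $\cH$.
Logarithms are natural. The letter $C$ denotes an absolute constant that may change
from line to line.

\begin{definition}[CMI~\cite{SZ20}]
A \emph{supersample} is an array of examples
$\zz=(z_{i,u})_{i\in[n],\,u\in\{\pm1\}}$. For $U$ uniform in $\{\pm1\}^n$, let
$\zz_U=(z_{i,U_i})_{i\in[n]}$. For a learner $\cA$ on $n$ examples,
\[
\CMI(\cA)=\sup_{\zz} I\big(\cA(\zz_U);U\big).
\]
\end{definition}

Under the usual measurability assumptions, every learner satisfies~\cite{SZ20}
\begin{equation}\label{eq:gen}
\Big|\E_{S\sim\cD^n}\big[\cL_\cD(\cA(S))-\cL_S(\cA(S))\big]\Big|
\le\sqrt{2\,\CMI(\cA)/n}.
\end{equation}

\begin{theorem}[Agnostic learning with linear information]\label{thm:main}
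Let $\cH\subseteq\{0,1\}^{\cX}$ have VC dimension $d\ge1$. For every $n$ there is a
proper learner $\cA$ such that $\CMI(\cA)\le Cd$ and, for every sample $S$ of size
$n$,
\[
\E\,\cL_S(\cA(S))\le\min_{h\in\cH}\cL_S(h)+C\sqrt{d/n}.
\]
\end{theorem}

By~\eqref{eq:gen}, this learner has expected excess error $O(\sqrt{d/n})$ under every
distribution, which is the optimal agnostic rate.

The proof uses nothing about the class except a Sauer-type inequality. For an
integer $d\ge1$ and a real $a\ge e$, say that $\cH$ has \emph{$(a,d)$-growth} if, for
all $m\ge d$ and all examples $z_1,\dots,z_m$,
\[
\big|\{(f_h(z_1),\dots,f_h(z_m)):h\in\cH\}\big|\le(am/d)^d .
\]

\begin{theorem}\label{thm:growth}
Let $\cH$ have $(a,d)$-growth, for any $\{0,1\}$-valued loss, and let $n\ge ad$. There
is a proper learner $\cA$ such that $\CMI(\cA)\le Cd$ and, for every sample $S$ of size
$n$,
\[
\E\,\cL_S(\cA(S))\le\min_{h\in\cH}\cL_S(h)+C(\log a)^{3/2}\sqrt{d/n}.
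\]
\end{theorem}

A class of VC dimension $d$ has $(e,d)$-growth by the Sauer Lemma. So
Theorem~\ref{thm:growth} gives Theorem~\ref{thm:main} for $n\ge ed$. For smaller $n$
the learner can output a fixed member of $\cH$.

\paragraph{Organization of the remainder of the paper.}
Section~\ref{sec:proof} proves Theorem~\ref{thm:growth}, and
Section~\ref{sec:discussion} discusses the method and some open problems.
Section~\ref{sec:multi} states and proves the multiclass results. Its lower bound
can be read on its own.

\subsection{Proof}\label{sec:proof}

The learner uses its sample in two ways. A sparse subsample determines a finite tree
of candidates, and we place no restriction on how sensitively it does so. The whole
sample is then used to walk down the tree, and this step is soft. The first lemma
lets us charge for the two uses separately.

\paragraph{The Thinning Inequality.}
Let $U$ be uniform in $\{\pm1\}^n$ and let $0<p<1$. The \emph{$p$-thinning} of $U$ is
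the vector $Y$ in which, independently for each $i$, $Y_i=U_i$ with probability $p$
and $Y_i=0$ otherwise.

\begin{lemma}\label{lem:thin}
Every finitely valued random variable $W$ that is jointly distributed with $(U,Y)$
satisfies
\[
I(W;U)\le\frac{8}{\log(1/p)}\,I(W;Y)+4\,I(W;U\mid Y).
\]
\end{lemma}

This is a hypercontractive inequality for the erasure channel, in the
information-theoretic form of Nair~\cite{Nai14}; see also~\cite{NW16}. We give a
direct proof of the version that we need.

\begin{proof}
Write $\Lambda=\log(1/p)$ and $\eta=8/\Lambda$. If $\Lambda<4$, the claim follows from
$I(W;U)\le I(W;Y)+I(W;U\mid Y)$. So assume $\Lambda\ge4$.

First let $n=1$. Let $P$ be the law of $(U,Y)$, and let $Q\ll P$. Put
\[
q=Q(Y\ne0),\qquad t=\E_QY,\qquad\beta=\E_Q[U\mid Y=0],
\]
with $\beta=0$ if $q=1$. Then $|t|\le q$ and $\E_QU=t+(1-q)\beta$. The divergence of
a sign with mean $\mu$ from a uniform sign lies between $\mu^2/2$ and $\mu^2$. Hence
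\begin{equation}\label{eq:single}
\KL(Q_U\|P_U)\le2t^2+2(1-q)\beta^2
\le2t^2+4\,\KL(Q_{U|Y}\|P_{U|Y}\mid Q_Y).
\end{equation}
We claim that $\KL(Q_Y\|P_Y)\ge t^2\Lambda/4$. This is trivial if $q=0$. Otherwise the
chain rule gives
\[
\KL(Q_Y\|P_Y)\ge\KL\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(p)\big)+\frac{t^2}{2q}.
\]
If $q\le\sqrt p$, the second term is at least $t^2e^{\Lambda/2}/2\ge t^2\Lambda/4$. If
$q>\sqrt p$, the first term is at least
\[
q\log(q/p)+(1-q)\log(1-q)\ge q\Lambda/2-q\ge q\Lambda/4\ge t^2\Lambda/4 .
\]
So $2t^2\le\eta\,\KL(Q_Y\|P_Y)$. Substitute this in~\eqref{eq:single}, take for $Q$ the
conditional law of $(U,Y)$ given $W$, and average over $W$. This proves the case
$n=1$, which we rewrite as
\[
I(W;U)+(4-\eta)\,I(W;Y)\le4\,I(W;U,Y).
\]

For general $n$, apply this to $(U_i,Y_i)$ and $W_i=(W,U_{<i},Y_{<i})$, and sum over
$i$. The pairs $(U_i,Y_i)$ are independent, so the chain rule gives
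\[
\sum_iI(W_i;U_i)\ge I(W;U),\qquad
\sum_iI(W_i;Y_i)\ge I(W;Y),\qquad
\sum_iI(W_i;U_i,Y_i)=I(W;U,Y).
\]
Since $4-\eta\ge0$, the lemma follows.
\end{proof}

\paragraph{Two Consequences of the Growth Bound.}
For a sequence $T$ of examples, let $\rho_T(h,h')$ be the number of positions of $T$
at which $f_h\ne f_{h'}$. The \emph{cells} of $T$ are the classes of the equivalence
relation $\rho_T(h,h')=0$ on $\cH$. Until the end of this subsection, put
\[
r=n/d,\qquad p=r^{-1/4},\qquad\kappa=d\log(2ar).
\]
A supersample has at most $e^\kappa$ cells. Since $r\ge a\ge e$ and
$\log r\le4r^{1/4}$,
\begin{equation}\label{eq:kappa}
\kappa\le3d\log r,\qquad\kappa/p\le12\,n\,r^{-1/2},\qquad2e^{-\kappa}\le1/r.
\end{equation}

The first consequence is Dudley's packing bound~\cite{Dud78}.

\begin{lemma}\label{lem:pack}
Let $0<\delta\le1$. If $h_1,\dots,h_N\in\cH$ are pairwise at $\rho_T$-distance more
than $\delta|T|$, then $\log N\le5d\log(a/\delta)$.
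\end{lemma}

\begin{proof}
Draw $m=d+\lceil2\delta^{-1}\log N\rceil$ independent uniform positions of $T$. With
positive probability they separate all pairs, so $N\le(am/d)^d$. Thus
$x=(\log N)/d$ satisfies
\[
x\le\log(2a/\delta)+\log(1+x)\le\log(2a/\delta)+(x+1)/2 .
\]
Hence $x\le2\log(2a/\delta)+1\le5\log(a/\delta)$.
\end{proof}

The second consequence compares distances on the supersample with distances on a
sparse subsample.

\begin{lemma}\label{lem:sub}
Fix $\zz$. Let $Y$ be the $p$-thinning of $U$, let $T=(z_{i,Y_i})_{i:\,Y_i\ne0}$, and let
\[
\Xi=\max_{h,h'\in\cH}\Big(\frac p4\,\rho_{\zz}(h,h')-\rho_T(h,h')\Big).
\]
Then $\E\,\Xi\le2\kappa$. Moreover, with probability at least $1-1/r$ we have both
$\Xi\le3\kappa$ and $|T|\le2pn+\kappa$.
\end{lemma}

\begin{proof}
For fixed $h,h'$, the distance $\rho_T$ is a sum of independent Bernoulli variables
with total mean $p\rho_{\zz}/2$. Therefore
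$\E e^{-\rho_T}\le\exp(-(1-1/e)\,p\rho_{\zz}/2)\le e^{-p\rho_{\zz}/4}$. Summing over
pairs of cells of $\zz$ gives $\E e^{\Xi}\le e^{2\kappa}$. Also
$\E e^{|T|}\le e^{2pn}$. Now use Jensen's inequality, Markov's inequality,
and~\eqref{eq:kappa}.
\end{proof}

\paragraph{The Learner.}
Fix a well-ordering of $\cH$. Let $J\ge1$ be the least integer with
$4^{-J}\le r^{-1/2}$, and put
\[
\lambda_j=2^{j/2}\sqrt{\frac{d}{n\log a}},\qquad j=1,\dots,J+1 .
\]
On input $S$, the learner proceeds as follows.
\begin{enumerate}
\item Keep each example of $S$ independently with probability $p$. Call the
resulting sequence $T$.

\item Build nested partitions $\cP_0,\dots,\cP_{J+1}$ of $\cH$ by a fixed rule that
depends only on $T$. Let $\cP_0=\{\cH\}$. For $1\le j\le J$, take a maximal set of
centers that are pairwise at $\rho_T$-distance more than $4^{-j}|T|/2$, and assign
each cell of $T$ to a nearest center. Let $\cP_j$ be the common refinement of this
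partition and $\cP_{j-1}$. Let $\cP_{J+1}$ be the partition into cells of $T$.

\item For $P\subseteq\cH$ let $V_S(P)=\min_{h\in P}n\cL_S(h)$. Start from $P_0=\cH$.
For $j=1,\dots,J+1$, choose $P_j$ among the parts of $\cP_j$ contained in $P_{j-1}$,
with probability proportional to $\exp(-\lambda_jV_S(P_j))$.

\item Output the first element $W$ of $P_{J+1}$.
\end{enumerate}
For $j\le J$, every part of $\cP_j$ has $\rho_T$-diameter at most $4^{-j}|T|$.
Furthermore,
\begin{equation}\label{eq:parts}
\log|\cP_j|\le Cdj^2\log a\qquad(1\le j\le J+1).
\end{equation}
For $j\le J$ this follows from Lemma~\ref{lem:pack}. For $j=J+1$ it follows from
$\log|\cP_{J+1}|\le\kappa\le3d\log r$ and $\log r\le2J\log4$.

\paragraph{The Error.}
We use a standard fact. If one of $N$ options with costs $v_1,\dots,v_N$ is chosen
with probability proportional to $e^{-\lambda v_i}$, then
\begin{equation}\label{eq:softmin}
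\E\,v_i\le\min_iv_i+(\log N)/\lambda .
\end{equation}
(This distribution minimizes the expected cost minus $1/\lambda$ times the entropy.
Compare it with a point mass.) In Step~3 the least cost of an option is
$V_S(P_{j-1})$. So, by~\eqref{eq:parts},
\[
\E\,V_S(P_{J+1})-V_S(\cH)\le\sum_{j=1}^{J+1}\frac{Cdj^2\log a}{\lambda_j}
\le C(\log a)^{3/2}\sqrt{dn}.
\]
It remains to compare $W$ with the best member $h$ of its cell. Apply
Lemma~\ref{lem:sub} to the supersample made of two copies of $S$. Since
$\rho_T(W,h)=0$, we have $\rho_S(W,h)\le2\Xi/p$. By~\eqref{eq:kappa}, the expectation
of this is at most $4\kappa/p\le48\sqrt{dn}$. Dividing by $n$ gives the error bound.

\paragraph{The Information.}
Fix $\zz$ and let $S=\zz_U$. Record the outcome of Step~1 as a $p$-thinning $Y$ of
$U$. Then $T$ and all the partitions are functions of $Y$.

The output $W$ is the first element of its cell of $T$. It is therefore also the
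first element of its cell of $\zz$, which is smaller. So $W$ takes at most $e^\kappa$
values, and $I(W;Y)\le\kappa\le3d\log r$. Since $\log(1/p)=\frac14\log r$,
Lemma~\ref{lem:thin} gives
\begin{equation}\label{eq:split}
I(W;U)\le96\,d+4\,I(W;U\mid Y).
\end{equation}

To bound the last term, write $n\cL_S(h)=n\cL_{\zz}(h)+G(h)$. Here $\cL_{\zz}$ is the
average loss on all $2n$ examples, and
\[
G(h)=\frac12\sum_{i=1}^nU_i\big(f_h(z_{i,1})-f_h(z_{i,-1})\big).
\]
Consider a reference walk on the same tree that uses
$\bar V(P)=\min_{h\in P}n\cL_{\zz}(h)$ in place of $V_S(P)$. Its law depends on $Y$, and
not otherwise on $U$. Let $o_j$ be the maximum of $G(h)-G(h')$ over all $h,h'$ that lie
in a common part of $\cP_j$. For the parts $P$ inside a fixed $P_{j-1}$, the
differences $V_S(P)-\bar V(P)$ lie in an interval of length at most $o_{j-1}$. Hence,
at step $j$, the transition probabilities of the two walks differ by a factor of at
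most $\exp(\lambda_jo_{j-1})$. Conditional mutual information is at most the expected
divergence from any reference law that depends only on $Y$. Therefore
\begin{equation}\label{eq:osc}
I(W;U\mid Y)\le\sum_{j=1}^{J+1}\lambda_j\,\E\,o_{j-1}.
\end{equation}

Suppose that the event in Lemma~\ref{lem:sub} holds, and let $h,h'$ lie in a common
part of $\cP_j$ with $0\le j\le J$. By~\eqref{eq:kappa} and the inequality
$r^{-1/2}<4\cdot4^{-J}$,
\[
\rho_{\zz}(h,h')\le\frac4p\big(4^{-j}|T|+\Xi\big)
\le8\cdot4^{-j}n+\frac{16\kappa}{p}\le776\cdot4^{-j}n .
\]
So on this event $o_j\le\omega_j$, where
\[
\omega_j=\max\big\{G(h)-G(h'):\ \rho_{\zz}(h,h')\le776\cdot4^{-j}n\big\}.
\]
The set of pairs in this maximum is not random. By Hoeffding's inequality, $G$ has
subgaussian increments for the pseudometric $\sqrt{\rho_{\zz}}$. Dudley's bound on the
modulus of continuity~\cite[Corollary~2.2.8]{vdVW96} states that the expected largest
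increment over pairs at distance at most $D$ is at most
$C\int_0^D\sqrt{\log N(s)}\,ds$, where $N(s)$ is the $s$-packing number. By
Lemma~\ref{lem:pack}, $\log N(s)\le5d\log(2an/s^2)$ for $s\le\sqrt{2n}$, and $N(s)=1$
for larger $s$. Thus
\[
\E\,\omega_j\le C\,2^{-j}\sqrt{nd\,(j+1)\log a}.
\]
The complementary event has probability at most $1/r$, and $o_j\le n$ always. Hence
$\E\,o_j\le\E\,\omega_j+d$. Finally, $\sum_j\lambda_j\le C\,2^{J/2}r^{-1/2}\le C$.
Substituting in~\eqref{eq:osc},
\[
I(W;U\mid Y)\le Cd\sum_{j\ge1}2^{-j/2}\sqrt j+Cd\le Cd .
\]
Together with~\eqref{eq:split}, this proves Theorem~\ref{thm:growth}.\qed

\subsection{Discussion and Open Problems}\label{sec:discussion}

\paragraph{On the origin of the ingredients.}
Building a cover from a few examples and then applying the exponential
mechanism~\cite{MT07} is the standard approach to semi-private
learning~\cite{BNS13,ABM19}. If the examples used for the cover are simply treated as
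public, the information cost is their number, which here is polynomial in $n$.
Lemma~\ref{lem:thin} reduces this cost to $O(d)$. Exponential weights on a hierarchy
of covers appear in online learning~\cite{CGGG17}, and chaining was combined with
mutual information in~\cite{AAV18}. The new point is that a polynomially sparse
subsample is accurate enough to build the whole hierarchy, and sparse enough to
cancel the logarithm in the Sauer Lemma.

\paragraph{The realizable case.}
Is there an improper learner with error $O(d/n)$ and CMI $O(d)$ for every class of VC
dimension $d$? Our method does not give one. A cover of accuracy $d/n$ needs a
constant fraction of the sample, and then Lemma~\ref{lem:thin} saves nothing.

\paragraph{Sample compression.}
Theorem~\ref{thm:main} can be read as an information-theoretic counterpart of the
conjecture that VC classes have compression schemes of size $O(d)$~\cite{FW95}. It
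does not yield such a scheme, since our learner depends weakly on all of its
examples. The known compression bounds are exponential~\cite{MY16} and, more
recently, roughly quadratic in $d$~\cite{CGJ26}.

\paragraph{Large finite alphabets.}
Theorem~\ref{thm:finite} below applies when $n/d$ is at least polynomial in the number
of labels. The construction behind Theorem~\ref{thm:lower} uses far more labels than
examples. We do not know the optimal CMI between these regimes.

\section{Implications for Multiclass Learning}\label{sec:multi}

We recall the two dimensions. A finite nonempty set $B\subseteq\cY^d$ is a
\emph{pseudo-cube} if, for each $b\in B$ and each $i\in[d]$, some member of $B$ differs
from $b$ in coordinate $i$ and nowhere else. The \emph{DS dimension} of $\cH$ is the
largest $d$ such that the restriction of $\cH$ to some $d$ points contains a
pseudo-cube. The \emph{Natarajan dimension} is defined in the same way, with $B$
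required to be a product of two-element sets. It is at most the DS dimension.

\subsection{Finite Alphabets}

\begin{theorem}[Finite alphabets]\label{thm:finite}
Let $|\cY|=k\ge2$, let $\cH$ have Natarajan dimension $d\ge1$, and let $n\ge ek^2d$.
There is a proper learner $\cA$ such that $\CMI(\cA)\le Cd$ and, for every sample $S$
of size $n$,
\[
\E\,\cL_S(\cA(S))\le\min_{h\in\cH}\cL_S(h)+C(\log k)^{3/2}\sqrt{d/n}.
\]
If $d$ denotes the DS dimension instead, the same holds for all $n\ge ekd$.
\end{theorem}

The bound on the CMI depends neither on the alphabet nor on the accuracy reached.

There is also a version for lists. For a class of $\ell$-list predictors over $k$
labels with $\ell$-DS dimension $d\ge1$, the loss class has VC dimension
$g=O(\ell d\log(\ell dk))$~\cite{HMMS26}. Theorem~\ref{thm:growth} with $a=e$ then
gives CMI $O(g)$ and excess error $O(\sqrt{g/n})$. This matches the uniform
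convergence rate of~\cite{HMMS26}.

\subsection{Infinite Alphabets}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d\ge1$ there is a class $\cH_d$ of DS dimension $d$, with countable domain
and label set, that has the following property. Let $n\ge1$ and $\varepsilon>0$. Let
$\cA$ be any learner, proper or not, with
$\E_{S\sim\cD^n}\cL_\cD(\cA(S))\le\varepsilon$ for every distribution $\cD$ realizable
by $\cH_d$. Then
\[
\CMI(\cA)\ge d\log\frac1{8\varepsilon}.
\]
\end{theorem}

In particular, $\cH_1$ is PAC learnable, but no sequence of learners with vanishing
error has bounded CMI. By~\eqref{eq:gen}, the same is true with vanishing empirical
error. So Theorem~\ref{thm:main} fails for the DS dimension, even if improper
learners are allowed. The next theorem shows that the lower bound has the right
order.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cH$ have DS dimension $d\ge1$, over any label set. Let $0<\varepsilon\le1/2$ and
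$n\ge Cd\log^3(1/\varepsilon)/\varepsilon^2$. There is a learner $\cA$ such that
$\CMI(\cA)\le Cd\log(1/\varepsilon)$ and, for every sample $S$ of size $n$,
\[
\E\,\cL_S(\cA(S))\le\min_{h\in\cH}\cL_S(h)+\varepsilon .
\]
\end{theorem}

By~\eqref{eq:gen}, this learner has expected excess error $O(\varepsilon)$ under every
distribution. Hence, for small $\varepsilon$ and all $n$ in this range, the worst-case
CMI of learning a class of DS dimension $d$ is $\Theta(d\log(1/\varepsilon))$, in both
the realizable and the agnostic setting.

\subsection{Overview of the Proofs}

Theorem~\ref{thm:finite} is a direct application of Theorem~\ref{thm:growth}.

For Theorem~\ref{thm:upper} we cannot count the restrictions of the class, as there
may be infinitely many. We count majority votes instead. Each vote combines
$O(\log(1/\varepsilon))$ weak predictors, and by~\cite{Pab26} each weak predictor needs
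only $O(d)$ examples. The logarithm of the number of votes is
$O(d\log(1/\varepsilon)\log(n/d))$, and Lemma~\ref{lem:thin} removes the last factor.

For Theorem~\ref{thm:lower} with $d=1$, we place the examples on the vertices of a
tournament. Each instance contains lookup tables that give the labels of its
out-neighbors. Of any two examples, one then determines the label of the other, which
keeps the DS dimension equal to one. On the other hand, any $j$ examples leave about a
$2^{-j}$ fraction of the labels undetermined. Almost all entries of a table are random
filler, and the learner cannot tell them from the relevant entries. So an output that
uses a table is correlated with its filler, and this proves that the example was in
the sample. Tracing by correlation was used for CMI lower bounds in convex
optimization by Attias et al.~\cite{ADHLR24}. Giving each concept a private label
outside its support is a known device; see~\cite{Pab24}.

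\subsection{Complete Proofs}

\subsubsection{Proof of Theorem~\ref{thm:finite}}

On $m\ge d$ points, a class of Natarajan dimension $d$ has at most
$\sum_{i\le d}\binom mi\binom k2^i\le(ek^2m/d)^d$ restrictions~\cite{HL95}. A class of
DS dimension $d$ has at most $\sum_{i\le d}\binom mi(k-1)^i\le(ekm/d)^d$
restrictions~\cite[Theorem~2.1]{HMMS26}. The restriction determines the losses. Apply
Theorem~\ref{thm:growth} with $a=ek^2$ and $a=ek$, respectively.\qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The Class.}
Let $G$ be the disjoint union of $d$ copies of a tournament on $m$ vertices. Write
$V$ for its vertex set and $v\to w$ for its arcs. Let $q\ge1$ be an integer. A
\emph{world} $\theta$ over $(G,q)$ consists of
\begin{itemize}
\item a name $\nu_w\in[q]$ and a label $y_w\in\{\pm1\}$ for each $w\in V$, and
\item a table $\tau_{v,w}\colon[q]\to\{\pm1\}$ with $\tau_{v,w}(\nu_w)=y_w$ for each arc
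$v\to w$.
\end{itemize}
The \emph{instance of type $v$} in $\theta$ is $x_v=(G,q,v,\nu_v,F_v)$, where
$F_v=(\tau_{v,w})_{w:\,v\to w}$. The domain consists of all tuples of this form, for
all $G$ and $q$. The concept $c_\theta$ maps $x_v$ to $y_v$ for each $v\in V$, and maps
every other point to a label $\star_\theta$ that no other concept uses. Let $\cH_d$ be
the class of all these concepts.

Suppose that $d+1$ points carried a pseudo-cube $B$. The points must be distinct.
Since $d+1\ge2$, each vector of $B$ shares each of its entries with another vector of
$B$, so no entry is a private label. Hence every concept that contributes to $B$ has
all $d+1$ points among its own instances. Two of the points have types $v\to w$ in the
same tournament. The label of the second is then $\tau_{v,w}(\nu_w)$, which can be read
from the two points and is constant on $B$. This contradicts the definition of a
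pseudo-cube.

Conversely, choose one vertex in each tournament. Their labels can be set arbitrarily
by changing only tables that belong to other vertices. So the DS dimension of $\cH_d$
is exactly $d$.

\paragraph{The Random Experiment.}
Fix $n$ and $\cA$. For all large $m$ there is a tournament on $m$ vertices with the
following property:
\begin{equation}\label{eq:tour}
\begin{gathered}
\text{for every set $B$ of at most $n$ vertices, at least $2^{-|B|}m/2+2n$}\\
\text{vertices $t\notin B$ satisfy $t\to v$ for all $v\in B$.}
\end{gathered}
\end{equation}
Indeed, as in~\cite{Erd63}, a random tournament has this property by a Chernoff bound
and a union bound over the at most $(m+1)^n$ sets $B$. Let $G$ consist of $d$ copies of
such a tournament. Put $\gamma=q^{-1/4}$, and take $q$ so large that $4^n\gamma\le1/3$.

Draw a world $\theta$ as follows. Independently for each $w\in V$, draw $(\nu_w,y_w)$
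uniformly. Then draw the tables $\tau_{v,w}$, for $v\to w$, independently and uniformly
subject to $\tau_{v,w}(\nu_w)=y_w$. We call these variables \emph{block $w$}. Distinct
blocks are independent. Let $\cD_\theta$ be uniform on $\{(x_v,y_v):v\in V\}$. It is
realizable by $\cH_d$.

Draw $2n$ independent uniform types, and let $\zz$ be the supersample of the
corresponding examples. Draw $U$ uniformly and run $\cA$ on $\zz_U$. Let $h$ be the
restriction of the output to the finitely many instances over $(G,q)$, with every
label other than $\pm1$ replaced by $0$. Given $\theta$, the sample $\zz_U$ has law
$\cD_\theta^n$. Therefore
\begin{equation}\label{eq:setup}
\E\,\cL_{\cD_\theta}(h)\le\varepsilon
\qquad\text{and}\qquad
I(h;U\mid\zz)\le\CMI(\cA).
\end{equation}
Let $K$ be the set of types in $\zz$, and let $K_1\subseteq K$ be the set of types in
$\zz_U$.

\paragraph{The Traced Examples.}
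Given the types, $\zz$ reveals some of the variables in each block. So the blocks
remain independent given $\zz$. Also, $(U,h)$ is independent of $\theta$ given $\zz$.

Fix $t\in V\setminus K$ and let $N_t=\{v\in K:v\to t\}$. In block $t$, the supersample
reveals exactly the tables $\tau_{v,t}$ with $v\in N_t$. The tables in $F_t$ belong to
other blocks. Let $\pi_t$ be the conditional law of $F_t$ given $\zz$. It does not
depend on the tables in block $t$, and $F_t$ is independent of $(\nu_t,y_t)$ given
$\zz$. For $\nu\in[q]$ and $A\subseteq N_t$, define
\[
\phi_t(\nu)=\E_{F\sim\pi_t}\,h(G,q,t,\nu,F),\qquad
\chi_{t,A}(\nu)=\prod_{v\in A}\tau_{v,t}(\nu),
\]
\[
\alpha_{t,A}=\frac1q\sum_\nu\phi_t(\nu)\,\chi_{t,A}(\nu),\qquad
\beta_{t,A}=\frac1q\sum_\nu\chi_{t,A}(\nu).
\]
Let $R\subseteq K$ be the union of all sets $A$ such that $|\alpha_{t,A}|>\gamma$ for
some $t\notin K$ with $A\subseteq N_t$. The set $R$ is a function of $(\zz,h)$.

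Condition on the types and on $U$, and suppose that $A$ contains some $v\notin K_1$.
Condition further on the learner's coins and on all of $\theta$ except $\tau_{v,t}$.
This fixes $h$, because $\tau_{v,t}$ occurs only in $x_v$, which is not in the sample.
It also fixes $\pi_t$, and hence $\phi_t$. The entries $\tau_{v,t}(\nu)$ with
$\nu\ne\nu_t$ are still independent uniform signs, and $|\phi_t|\le1$. So
$\E\,\alpha_{t,A}^2\le1/q$. In the same way, $\E\,\beta_{t,A}^2\le1/q$ for every
nonempty $A$.

Let $\cG$ be the event that
\begin{itemize}
\item the $2n$ types are distinct,
\item $R\subseteq K_1$, and
\item $|\beta_{t,A}|\le\gamma$ for all $t\notin K$ and all nonempty $A\subseteq N_t$.
\end{itemize}
This event is determined by $(\zz,U,h)$. By Markov's inequality and a union bound,
\[
\Pr(\cG^c)\le\frac{2n^2}{dm}+\frac{2\,dm\,4^n}{\sqrt q}.
\]
The right-hand side is arbitrarily small if we take first $m$ and then $q$ large.

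On $\cG$, the set $R$ determines $|R|$ coordinates of $U$. Writing
$\mu=\E[\,|R|\,\one_\cG]$, we get
\[
H(U\mid\zz,h)\le H(\one_\cG)+(n-\mu)\log2 .
\]
By~\eqref{eq:setup},
\begin{equation}\label{eq:traced}
\mu\log2\le\CMI(\cA)+H(\one_\cG).
\end{equation}

\paragraph{The Error.}
For $t\notin K$, Bayes' rule shows that the conditional probability of
$(\nu_t,y_t)=(\nu,y)$ given $\zz$ is proportional to
\[
\prod_{v\in N_t}\big(1+y\,\tau_{v,t}(\nu)\big)=\sum_{A\subseteq N_t}y^{|A|}\chi_{t,A}(\nu).
\]
Using the conditional independence of $F_t$ and $(\nu_t,y_t)$, we obtain
\[
\E\big[y_t\,h(x_t)\mid\zz,U,h\big]
=\frac{\sum_{|A|\text{ odd}}\alpha_{t,A}}{\sum_{|A|\text{ even}}\beta_{t,A}} .
\]
Suppose that $\cG$ holds and $N_t\cap R=\emptyset$. Then the numerator has absolute
value at most $4^n\gamma\le1/3$. Since $\beta_{t,\emptyset}=1$, the denominator is at
least $2/3$. As $\one\{h(x_t)\ne y_t\}\ge(1-y_th(x_t))/2$, the conditional probability
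of an error on $x_t$ is at least $1/4$.

Let $R_s$ be the part of $R$ in the $s$th tournament. On $\cG$ we have $|R_s|\le n$. By
\eqref{eq:tour}, at least $2^{-|R_s|}m/2$ vertices $t\notin K$ of that tournament
satisfy $N_t\cap R=\emptyset$. Applying Jensen's inequality twice,
\[
\varepsilon\ge\E\Big[\one_\cG\cdot\frac1{8d}\sum_{s=1}^d2^{-|R_s|}\Big]
\ge\frac18\,\E\big[\one_\cG\,2^{-|R|/d}\big]
\ge\frac18\Big(2^{-\mu/d}-\Pr(\cG^c)\Big).
\]
Combine this with~\eqref{eq:traced} and let $\Pr(\cG^c)\to0$. We get
$8\varepsilon\ge\exp(-\CMI(\cA)/d)$, as required.\qed

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Put $r=n/d$ and $p=r^{-1/4}$. We show that if $r\ge e$ and $0<\alpha\le1/2$ satisfy
\begin{equation}\label{eq:alpha}
\alpha^2\ge(\log r)^3/r,
\end{equation}
then some learner has excess empirical error at most $C\alpha$ and CMI at most
$Cd\log(1/\alpha)$. The theorem follows by taking $\alpha$ to be a small constant
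multiple of $\varepsilon$. Note that~\eqref{eq:alpha} implies $\alpha\ge r^{-1/2}$, and
hence $\log(1/\alpha)\le\log r$.

\paragraph{The Weak Learner.}
Pabbaraju~\cite[Corollary~1]{Pab26} proves that a class of DS dimension $d$ is
learnable in the realizable case, to error $\epsilon$ with confidence $1-\delta$, from
$O((d+\log(1/\delta))/\epsilon)$ examples. Fix an integer $s$ with $d\le s\le Cd$ for
which this learner has expected error at most $1/8$ on $s$ examples.

For a multiset $Q$ of $s$ examples, let $B_Q(x)$ be the label that this learner
predicts at $x$ with probability more than $1/2$ when it is run on a random ordering of
$Q$. If there is no such label, let $B_Q(x)$ be a fixed label. For non-realizable $Q$,
let $B_Q$ be a fixed function. Passing to $B_Q$ at most doubles the expected error.

Let $T'$ be a nonempty realizable sample. By the minimax theorem there is a
distribution over multisets $Q$ from $T'$ under which $B_Q$ errs on each example of
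$T'$ with probability at most $1/4$. Let $t=\lceil8\log(1/\alpha)\rceil$, and draw $t$
multisets independently. By Hoeffding's inequality, the majority vote of the
corresponding predictors errs on each example with probability at most
$e^{-t/8}\le\alpha$. So some such vote errs on at most $\alpha|T'|$ examples of $T'$.

\paragraph{The Learner.}
For a sequence $T$, let $\List(T)$ consist of one fixed function together with all
majority votes of $t$ predictors $B_Q$, where each $Q$ is a multiset from $T$. A vote
returns a fixed label where there is no strict majority. The list can only grow when
examples are added to $T$. If $|T|\le2n$, there are at most
$\binom{2n+s-1}{s}\le(e(2r+1))^s$ multisets, so
\[
\log|\List(T)|\le\kappa_1:=Cd\log(1/\alpha)\log r .
\]
On input $S$, the learner keeps each example independently with probability $p$,
obtaining $T$. It outputs $W\in\List(T)$ with probability proportional to
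$\exp(-\lambda n\cL_S(W))$, where $\lambda=\sqrt{d\log(1/\alpha)/n}$.

\paragraph{The Error.}
Let $S'$ be the part of $S$ that is labeled correctly by a minimizer of $\cL_S$ in
$\cH$, and let $T'$ be the part of $S'$ that is kept. Write $e_{S'}(g)$ and $e_{T'}(g)$
for the numbers of errors of $g$ on these sequences. For fixed $g$ we have
$\E\exp\big(\frac p2e_{S'}(g)-e_{T'}(g)\big)\le1$. Hence
\[
\E\max_{g\in\List(S)}\Big(\frac p2\,e_{S'}(g)-e_{T'}(g)\Big)\le\kappa_1 .
\]
Some $g\in\List(T)\subseteq\List(S)$ has $e_{T'}(g)\le\alpha|T'|$. For this $g$,
\[
\frac1n\,\E\,e_{S'}(g)\le2\alpha+\frac{2\kappa_1}{pn}
\le2\alpha+C(\log r)^2r^{-3/4}\le C\alpha .
\]
So in expectation the list contains a predictor with excess empirical error at most
$C\alpha$. By~\eqref{eq:softmin} and~\eqref{eq:alpha}, the selection adds at most
$\kappa_1/(\lambda n)\le C\sqrt{(\log r)^3/r}\le C\alpha$.

\paragraph{The Information.}
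Fix $\zz$, and let $Y$ be the $p$-thinning of $U$ that determines $T$. The output lies
in $\List(\zz)$, so $I(W;Y)\le\kappa_1$.

Given $Y$, the list is fixed and the coordinates of $U$ are independent. Changing one
erased coordinate changes each $n\cL_S(g)$ by at most one. The two resulting output
laws are thus related by an exponential tilt with exponent in $[-\lambda,\lambda]$. By
Hoeffding's lemma, their divergence in either direction is at most $\lambda^2/2$.
Therefore
\[
I(W;U\mid Y)\le\sum_{i=1}^nI(W;U_i\mid U_{-i},Y)\le n\lambda^2/2 .
\]
Lemma~\ref{lem:thin} now gives
\[
I(W;U)\le\frac{32\,\kappa_1}{\log r}+2n\lambda^2\le Cd\log(1/\alpha),
\]
which completes the proof.\qed

\begin{thebibliography}{99}\small

\bibitem{ABM19} N.~Alon, R.~Bassily, and S.~Moran. Limits of private learning with
access to public data. \emph{NeurIPS}, 2019.

\bibitem{AAV18} A.~R. Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information and
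tightening generalization bounds. \emph{NeurIPS}, 2018.

\bibitem{ADHLR24} I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni, and D.~M. Roy.
Information complexity of stochastic convex optimization: applications to
generalization, memorization, and tracing. \emph{ICML}, 2024.

\bibitem{BNS13} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and
sanitization: pure vs.\ approximate differential privacy. \emph{APPROX--RANDOM}, 2013.

\bibitem{BCDMY22} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A
characterization of multiclass learnability. \emph{FOCS}, 2022.

\bibitem{CGJ26} Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas,
D.~Wang, and M.~K. Warmuth. Near-quadratic sample compression for all VC classes.
arXiv:2611.25011, 2026.

\bibitem{CGGG17} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz.
Algorithmic chaining and the role of partial feedback in online nonparametric
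learning. \emph{COLT}, 2017.

\bibitem{DS14} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass
problems. \emph{COLT}, 2014.

\bibitem{Dud78} R.~M. Dudley. Central limit theorems for empirical measures.
\emph{Annals of Probability}, 6:899--929, 1978.

\bibitem{Erd63} P.~Erd\H{o}s. On a problem in graph theory. \emph{Mathematical
Gazette}, 47:220--223, 1963.

\bibitem{FW95} S.~Floyd and M.~K. Warmuth. Sample compression, learnability, and the
Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21:269--304, 1995.

\bibitem{HDMR21} M.~Haghifam, G.~K. Dziugaite, S.~Moran, and D.~M. Roy. Towards a
unified information-theoretic framework for generalization. \emph{NeurIPS}, 2021.

\bibitem{HMMS26} S.~Hanneke, Q.~Meng, S.~Moran, and A.~Shaeiri. An optimal Sauer lemma
over $k$-ary alphabets. arXiv:2604.12952, 2026.

\bibitem{HW26} S.~Hanneke and J.~Wang. The optimal information complexity of VC
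learning. arXiv:2610.10600, 2026.

\bibitem{HL95} D.~Haussler and P.~M. Long. A generalization of Sauer's lemma.
\emph{Journal of Combinatorial Theory, Series A}, 71:219--240, 1995.

\bibitem{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy.
\emph{FOCS}, 2007.

\bibitem{MY16} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes.
\emph{Journal of the ACM}, 63(3), 2016.

\bibitem{Nai14} C.~Nair. Equivalent formulations of hypercontractivity using
information measures. \emph{International Zurich Seminar}, 2014.

\bibitem{NW16} C.~Nair and Y.~N. Wang. Evaluating hypercontractivity parameters using
information measures. \emph{ISIT}, 2016.

\bibitem{Nat89} B.~K. Natarajan. On learning sets and functions. \emph{Machine
Learning}, 4:67--97, 1989.

\bibitem{Pab24} C.~Pabbaraju. Multiclass learnability does not imply sample
compression. \emph{ALT}, 2024.

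\bibitem{Pab26} C.~Pabbaraju. The optimal sample complexity of multiclass and list
learning. arXiv:2604.24749, 2026.

\bibitem{SZ20} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via
conditional mutual information. \emph{COLT}, 2020.

\bibitem{SZ20open} T.~Steinke and L.~Zakynthinou. Open problem: information complexity
of VC learning. \emph{COLT}, 2020.

\bibitem{vdVW96} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.

\end{thebibliography}
\end{document}
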